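# Exact Global Stability Boundaries for Nonlinear Robot-Mediated Dyads under Constant Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper derives stability boundaries for nonlinear, gravity-compensated manipulators that interact through a linear coupling with constant delays. Damping is viscous, the gains are the same in every coordinate, and stability is assessed under transient operator forces. Each robot's inertia enters through one number, its *virial mass*. We prove that a Popov-type frequency inequality is sufficient for global stability of all robots below given virial masses. It is also necessary, up to an arbitrarily small change in damping. For the delayed spring, the delay margin of the linear mass–damper dyad, evaluated at the virial mass, holds globally. Hence manipulators confined by barriers to bounded, star-shaped joint ranges have an explicit positive stiffness below which every constant delay is tolerated. The margin is exact for identical planar arms and spatial elbow arms of standard mass distribution, provided that their joint ranges contain the outstretched posture and respect stated limits. Without a bound on the virial mass, the classical damping condition cannot be improved, even if every linearisation tolerates all delays.

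**Index Terms**—Dyadic interaction, time-delayed haptics, Euler–Lagrange systems, absolute stability.

## I. Introduction

A virtual spring between two robots is the simplest way for a therapist to guide a remote patient. Du et al. [1] computed how much delay such a connection tolerates when each robot is a mass $m$ with damping $b$. If the stiffness satisfies $k\le b^2/2m$, every delay is tolerated. Otherwise there is a finite margin with a closed form. They tested this boundary on two H-MAN devices and found that the tracking performance of emulated operators deteriorates beyond it.

That analysis treats each axis as a separate linear system. In an articulated arm, the inertia varies with posture and Coriolis forces couple the joints. Characteristic roots then describe only small motions. For large motions, designers use the condition $k\delta<b$ on the one-way delay $\delta$ [2]–[5]. This condition ignores inertia and has no delay-independent regime. It is therefore natural to ask which of the two boundaries governs a nonlinear robot.

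We answer this question for constant delays, viscous damping and gains common to all coordinates. Theorem 1 gives an exact criterion for the class of robots with bounded virial mass, under general linear couplings that include the virtual proxy of [1]. Theorem 2 shows that the formula of [1] is a global guarantee once mass is replaced by virial mass. Theorem 3 gives the sharp delay-independent stiffness for heterogeneous classes. Theorem 4 shows that, for standard arms with suitable joint limits, the linear margin at the outstretched posture is the exact global margin. Proposition 1 shows why linearisation alone cannot give such results.

## II. Problem Formulation and Earlier Stability Criteria

### A. Problem Statement

We seek the stiffnesses and delays for which coupled manipulators synchronise from every initial condition and after every transient push. The boundary should be exact, so that crossing it produces an instability or a sustained oscillation.

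### B. Limitations of Existing Frameworks

Lee and Spong [2] and Nuño et al. [3], [4] proved global stability of spring-coupled manipulators by energy arguments. For a common stiffness $k$, the standard condition is $4b_1b_2>k^2(\delta_1+\delta_2)^2$ [5]. It covers time-varying delays and arbitrary passive operators. Matrix-inequality and output-feedback versions are also delay-dependent [6], [7]. Delay-independent results change the controller, using scattering [8], adaptive model compensation [9] or dynamic feedback [10]. We know of no earlier delay-independent condition, or exact global margin, for the plain spring between articulated arms.

Our sufficiency argument combines Popov's multiplier [11] with the position–momentum cross term familiar from robot control [12]. The converse uses duality, as in the lossless S-procedure [13]. It also borrows the idea of constructing a counterexample in a higher dimension, which Kharitenko and Scherer [14] used for slope-restricted static nonlinearities. Here the object to be constructed is an inertia matrix.

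### C. Modelling of the Nonlinear Dyad

A *robot* consists of an open set $\mathcal Q\subseteq\mathbb R^n$, star-shaped about a reference posture $q=0$, a $C^2$ symmetric positive definite inertia matrix $M(q)$, and a $C^2$ potential $W$. We require
$$W(0)=0,\qquad q\cdot\nabla W(q)\ge0,\qquad W\to\infty\ \text{ at every point of }\partial\mathcal Q .$$
Thus $W\ge0$. The main example is a set of joint limits, each enforced by a convex barrier that vanishes on the free range. The choice $\mathcal Q=\mathbb R^n$, $W=0$ is also allowed. Gravity is absent or compensated, and $M$ may include the operator's limb. The inertial force is
$$\mathcal E(q)=\tfrac{d}{dt}(M\dot q)-\tfrac12\nabla_q(\dot q^\top M\dot q)=M(q)\ddot q+C(q,\dot q)\dot q .$$
The spring-coupled dyad is
$$\begin{aligned}\mathcal E_1(q_1)+\nabla W_1(q_1)+b_1\dot q_1&=k\,(q_2(t-\delta_1)-q_1)+f_1,\\ \mathcal E_2(q_2)+\nabla W_2(q_2)+b_2\dot q_2&=k\,(q_1(t-\delta_2)-q_2)+f_2,\end{aligned}\tag{1}$$
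where $k,b_i>0$. We write $\delta=(\delta_1+\delta_2)/2$.

More generally, take $r\ge2$ robots with the same $n$, stack $q=(q_1,\dots,q_r)$, and let $r\times r$ matrices act on the robot index. Consider
$$\mathcal E(q)+\nabla W(q)+\mathbf B\dot q+\kappa*q=f,\qquad(\kappa*q)(t)=\int_{[0,t]}\kappa(d\theta)\,q(t-\theta),\tag{2}$$
with $\mathbf B=\operatorname{diag}(b_i)\succ0$. Here $\kappa$ is a real $r\times r$ matrix of measures on $[0,\infty)$ with $\int(1+\theta^2)\,d|\kappa|<\infty$ and Laplace transform $K(s)$. We assume that $K_0=K(0)$ is symmetric and positive semidefinite, with kernel spanned by $\mathbf 1=(1,\dots,1)^\top$. This holds whenever the coupling acts at rest as a connected network of springs.

A bounded history before $t=0$ contributes a term in $L^1\cap L^2$, which we include in $f$. Solutions exist locally by Picard iteration. They continue while $(q,\dot q)$ stays in a compact subset of its domain.

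**Definition 1.** System (2) is *globally stable* if the following hold.

1. For every initial condition and every $f\in L^1\cap L^2$, the solution exists for all time and is bounded, $\dot q\to0$, and $q_i-q_l\to0$ for all $i,l$.
2. $\sup_t(|q|+|\dot q|)\to0$ as $|q(0)|+|\dot q(0)|+\|f\|_1+\|f\|_2\to0$.

### D. Virial Methodology

**Definition 2.** The *virial matrix* of a robot is
$$N(q)=M(q)+\tfrac12(q\cdot\nabla)M(q).$$
Its *virial mass* $\mu\in(0,\infty]$ is the supremum over $\mathcal Q$ of the largest eigenvalue of $N(q)$.

A constant mass $m$ has $\mu=m$. The virial mass is finite whenever $\mathcal Q$ is bounded and $M$ is $C^1$ on its closure. Since $\frac{d}{ds}[s^2M(sq)]=2sN(sq)$, integration over $[0,1]$ gives $M(q)\preceq\mu I$. The definition of $\mathcal E$ gives the energy and virial identities
$$\dot q\cdot\mathcal E=\tfrac{d}{dt}\big(\tfrac12\dot q^\top M\dot q\big),\qquad q\cdot\mathcal E=\tfrac{d}{dt}\big(q^\top M\dot q\big)-\dot q^\top N\dot q.\tag{3}$$

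## III. Derivation of the Global Stability Boundaries

### A. General Linear Couplings

Fix $\mathbf M=\operatorname{diag}(m_i)\succ0$ and write $\operatorname{He}Z=(Z+Z^*)/2$. The criterion asks for a real matrix $\Lambda=\operatorname{diag}(\lambda_i)$ such that
$$\Pi(\omega):=\operatorname{He}\big[(I-j\omega\Lambda)K(j\omega)\big]+\omega^2(\Lambda\mathbf B-\mathbf M)\succeq0\quad\text{for all }\omega\in\mathbb R.\tag{4}$$
Letting $\omega\to\infty$ shows that $\lambda_i\ge m_i/b_i>0$. A solution therefore remains a solution when the dampings increase.

**Theorem 1.**

(a) *If (4) has a solution, then (2) is globally stable for every $n$ and all robots with $\mu_i<m_i$.*

(b) *If (4) has no solution, take any dampings $0<b_i'<b_i$. There are robots with $n\le4r$, $\mathcal Q_i=\mathbb R^n$, $W_i=0$ and $\mu_i<m_i$ that, with these dampings, have a non-constant periodic motion without operator forces. Their inertia matrices can be taken uniformly as close to constant matrices as desired.*

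*Proof of (a).* Put $y=q+\Lambda\dot q$, $\varepsilon=\min_i(m_i-\mu_i)$ and
$$\begin{aligned}V&=\sum_i\Big[\lambda_i\big(\tfrac12\dot q_i^\top M_i\dot q_i+W_i\big)+q_i^\top M_i\dot q_i+\frac{m_i}{2\lambda_i}|q_i|^2\Big]\\&=\sum_i\Big[\frac{y_i^\top M_iy_i+q_i^\top(m_iI-M_i)q_i}{2\lambda_i}+\lambda_iW_i\Big].\end{aligned}$$
The second form gives $V\ge c|q|^2$ for some $c>0$. Define $\mathcal Lq=\kappa*q+(\mathbf B-\Lambda^{-1}\mathbf M)\dot q$. By (2) and (3),
$$\dot V=y\cdot(f-\mathcal Lq)-q\cdot\nabla W-\sum_i\dot q_i^\top(m_iI-N_i)\dot q_i .$$

Split $q=z+q^0$, where $q^0(t)=e^{-t\Lambda^{-1}}q(0)$. Then $z(0)=0$ and $z+\Lambda\dot z=y$. Fix $T$ in the interval of existence. Extend $z|_{[0,T]}$ by zero for $t<0$ and by $e^{-(t-T)\Lambda^{-1}}z(T)$ for $t>T$. The extension lies in $H^1(\mathbb R)$, and $z+\Lambda\dot z$ vanishes outside $[0,T]$. Causality of $\mathcal L$ and Plancherel's theorem give
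$$\int_0^Ty\cdot\mathcal Lz\,dt=\frac1{2\pi}\int_{\mathbb R}\hat z^*\,\Pi(\omega)\,\hat z\,d\omega\ge0 .$$
With $g=f-\mathcal Lq^0$, it follows that
$$V(T)+\int_0^T\big(\varepsilon|\dot q|^2+q\cdot\nabla W\big)dt\le V(0)+\int_0^Ty\cdot g\,dt.\tag{5}$$
The $L^1$ and $L^2$ norms of $\mathcal Lq^0$ are $O(|q(0)|)$. The last integral in (5) is at most
$$\|g\|_1\max_{[0,T]}|q|+\frac\varepsilon2\int_0^T|\dot q|^2dt+C\|g\|_2^2 .$$
Using $V\ge c|q|^2$, we obtain, on the whole interval of existence,
$$\sup_tV+\int|\dot q|^2dt\le C'\big(V(0)+\|g\|_1^2+\|g\|_2^2\big).\tag{6}$$

Thus $q_i$ and $W_i(q_i)$ are bounded, so $q_i$ stays in a compact subset of $\mathcal Q_i$. There $M_i$ is uniformly positive definite, so $y$ and $\dot q$ are bounded and the solution is global. Estimate (6) also gives the second property in Definition 1.

By (2), $\ddot q\in L^\infty+L^2$, so $\dot q$ is uniformly continuous. Since $\dot q\in L^2$, we get $\dot q\to0$. Dominated convergence then gives $\kappa*q-K_0q\to0$. Integrating (2) over $[t,t+1]$ shows that $\nabla W(q)+K_0q\to0$. Take the inner product with $q$. Both resulting terms are nonnegative, so $q\cdot K_0q\to0$, and hence $q_i-q_l\to0$. ∎

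Part (b) is proved in Appendix A.

### B. Explicit Boundary for the Delayed Spring

The linear margin of [1] can be written as
$$\mathcal D(m,b,k)=\begin{cases}\infty,&2km\le b^2,\\[4pt]\dfrac bk\,\dfrac{\vartheta}{\sin\vartheta},\quad\vartheta=\arccos\Big(1-\dfrac{b^2}{km}\Big),&2km>b^2.\end{cases}\tag{7}$$
As $m$ increases from $b^2/2k$ to infinity, $\mathcal D$ decreases continuously from $\infty$ to $b/k$. In the finite case, the frequency $\omega_c=\vartheta/\mathcal D$ satisfies
$$b\,\omega_c=k\sin\vartheta,\qquad m\,\omega_c^2=k(1+\cos\vartheta).\tag{8}$$

**Theorem 2.**

(a) *If $\mu_1,\mu_2\le m<\infty$, $b_1,b_2\ge b>0$ and $\delta<\mathcal D(m,b,k)$, then (1) is globally stable. In particular, it is globally stable for all constant delays when $k\le b^2/2m$.*

(b) *If the robots are identical, $b_1=b_2=b$, $W$ vanishes near $0$, and $\delta>\mathcal D(\|M(0)\|,b,k)$, then the rest state $q=0$ is unstable. Here $\|\cdot\|$ is the spectral norm.*

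*Proof.* For (1), $K(s)$ has diagonal entries $k$ and off-diagonal entries $-ke^{-s\delta_1}$ and $-ke^{-s\delta_2}$. Put $a_i=(\lambda_ib_i-m_i)/k$. Condition (4) says that $a_1,a_2\ge0$ and, for all $\omega$,
$$(1+a_1\omega^2)(1+a_2\omega^2)\ge\tfrac14\big|(1-j\omega\lambda_1)e^{-j\omega\delta}+(1+j\omega\lambda_2)e^{j\omega\delta}\big|^2.\tag{9}$$
For common values $m,b,\lambda$ and $a=(\lambda b-m)/k$, this becomes
$$1+a\omega^2\ge|\cos\omega\delta-\lambda\omega\sin\omega\delta|.\tag{10}$$
Appendix B constructs a $\lambda$ for which (10) holds at every finite $\delta\le\mathcal D(m,b,k)$. Given $\delta<\mathcal D(m,b,k)$, choose $m'>m$ with $\delta\le\mathcal D(m',b,k)$. Then (4) is solvable for masses $m'$ and dampings $b$, hence also for dampings $b_i$. Theorem 1(a) gives (a).

For (b), put $m=\|M(0)\|$ and $P(s)=ms^2+bs+k$. Along a top eigenvector of $M(0)$, the linearisation has the characteristic factor $P(s)+ke^{-s\delta}$, which does not vanish at $s=0$. Moreover,
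$$F(\omega):=|P(j\omega)|^2-k^2=m^2\omega^2(\omega^2-\omega_c^2).$$
Roots can therefore meet the imaginary axis only at $\pm j\omega_c$. As in [15], implicit differentiation there gives
$$\operatorname{Re}\,(ds/d\delta)^{-1}=F'(\omega_c)/(2\omega_ck^2)>0 .$$
Every crossing is thus to the right, and by (8) one occurs at $\delta=\mathcal D$. Every larger delay gives a root with positive real part. An equilibrium of a $C^1$ retarded equation with such a root is unstable [16, Ch. VII]. ∎

### C. Heterogeneous Dyads

Label the robots so that $b_1^2/m_1\le b_2^2/m_2$, and define
$$k_0=\frac{b_1^2+b_2^2}{2(m_1+m_2)},\qquad k_*=\begin{cases}k_0,&k_0\le b_1^2/m_1,\\[4pt]\dfrac{b_2^2}{m_2+\sqrt{m_2^2+m_1^2b_2^2/b_1^2}},&k_0>b_1^2/m_1.\end{cases}$$
The value $k_0$ is the low-frequency threshold found for linear robots in [1].

**Theorem 3.** *If $k<k_*$, every dyad (1) with $\mu_i\le m_i$ is globally stable for all constant delays. If $k>k_*$, then for every sufficiently large $\delta$ some dyad with $\mu_i<m_i$ has a non-constant periodic motion without operator forces.*

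The proof is in Appendix C.

### D. Virtual Proxies and Tracking Operators

In the proxy architecture of [1], a virtual mass $m_p>0$ with damping $b_p>0$ is attached to the local robot by a spring $k_1$ and to the remote robot by a delayed spring $k_2$. Eliminating the proxy gives
$$K(s)=\begin{bmatrix}k_1&0\\0&k_2\end{bmatrix}-\frac{1}{m_ps^2+b_ps+k_1+k_2}\begin{bmatrix}k_1\\k_2e^{-s\delta}\end{bmatrix}\begin{bmatrix}k_1&k_2e^{-s\delta}\end{bmatrix}.$$
The kernel decays exponentially, and $K_0$ is a spring of stiffness $k_1k_2/(k_1+k_2)$. The initial state of the proxy adds an exponentially decaying force. Theorem 1 therefore applies, with two scalar unknowns in (4).

The criterion also limits how much a dyad can amplify sustained voluntary motion. As in [1], let each operator pull towards a moving target through a spring. Write $\operatorname{rms}(x)=\limsup_{T\to\infty}\big(T^{-1}\int_0^T|x|^2dt\big)^{1/2}$.

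**Corollary 1.** *Under the hypotheses of Theorem 1(a), add the forces $k_c(p_i(t)-q_i)$, where $k_c>0$ and $p$ is $C^1$ with $p,\dot p$ bounded. Then $\operatorname{rms}(q)\le\operatorname{rms}(p-\Lambda\dot p)$, whatever the value of $k_c$.*

*Proof.* Add $\frac12k_c|q_i|^2$ to $W_i$ and $k_cp$ to $f$. Truncating $p$ shows that solutions are global and satisfy (5). Integrate $\Lambda\dot q\cdot p$ by parts. By Young's inequality, the left side of (5) absorbs the boundary term and the remaining $L^2$ forcing. For each $\eta\in(0,1)$ this gives
$$(1-\eta)\int_0^T|q|^2dt\le C_\eta+\int_0^Tq\cdot(p-\Lambda\dot p)\,dt .$$
Apply the Cauchy–Schwarz inequality, let $T\to\infty$, and then let $\eta\to0$. ∎

## IV. Stability for Articulated Dyadic Robots

### A. Arms with an Exact Boundary

For identical robots with $W=0$ near the origin, Theorem 2 places the global delay margin between $\mathcal D(\mu,b,k)$ and $\mathcal D(\|M(0)\|,b,k)$. These bounds coincide for the usual benchmark arms.

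Consider a planar revolute chain in which each link has its centre of mass on the segment joining its ends. The coordinates $q$ are the joint angles, and $q=0$ is the outstretched posture. The absolute angle $\varphi_i$ of link $i$ is the sum of the first $i$ joint angles. We treat three cases.

1. The chain has at most four links, and $|\varphi_i-\varphi_l|\le225^\circ$ on $\mathcal Q$.
2. The chain has any number of links, and $|\varphi_i-\varphi_l|\le90^\circ$ on $\mathcal Q$.
3. The chain has at most four links, with their mass distributed along these segments. Its plane is vertical, and an extra joint turns it about the vertical axis through the shoulder. The elevations from the horizontal satisfy $|\varphi_i|\le112.5^\circ$ on $\mathcal Q$.

Case 1 includes the two-link arm with an unrestricted shoulder and up to $\pm225^\circ$ of elbow travel. Case 3 includes the spatial elbow arm.

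**Theorem 4.** *In each case, $\mu=\|M(0)\|$. Suppose that two identical such arms have damping $b$ and that $W$ vanishes near $0$. Then (1) is globally stable for $\delta<\mathcal D(\|M(0)\|,b,k)$, and its rest state $q=0$ is unstable for $\delta>\mathcal D(\|M(0)\|,b,k)$. It is globally stable for all constant delays if and only if*
$$k\le\frac{b^2}{2\|M(0)\|}.$$

Appendix D proves that $\mu=\|M(0)\|$. The remaining statements follow from Theorem 2.

Table I evaluates Theorem 2(a) at the nominal values of [1], namely $m=0.8334$ kg and $b=7.7257$ Ns/m. The stiffnesses are $0.5$, $1$, $2$ and $4$ times $b^2/2m$.

**Table I. Guaranteed one-way delay for robots of virial mass at most $m$**

| $k$ (N/m) | Classical bound $b/k$ (ms) | Theorem 2 (ms) |
|---|---|---|
| 17.9 | 431 | unlimited |
| 35.8 | 216 | unlimited |
| 71.6 | 108 | 169 |
| 143.2 | 54 | 65 |

### B. Oscillations Missed by Linearisation

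The analyses in [2]–[7] describe a robot through standard structural properties: bounded inertia, skew-symmetry of $\dot M-2C$, and a bound $\|C(q,\dot q)\|\le c|\dot q|$. These properties cannot support a margin above $b/k$.

**Proposition 1.** *Take two identical robots with $\mathcal Q=\mathbb R^2$, $W=0$, damping $b$ and $M(q)=m_0(1+\eta\cos|q|)I$, where $m_0>0$ and $0<\eta<1$. For every $\delta_1=\delta_2>b/k$, the unforced dyad (1) has a non-constant periodic motion.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. On the circle $q=\rho e^{j\omega t}$ we have $\mathcal E=-\omega^2\nu(\rho)q$, where
$$\nu(\rho)=m_0\big(1+\eta\cos\rho-\tfrac12\eta\rho\sin\rho\big).$$
This function takes every real value on $\rho>0$. Choose $m$ with $\mathcal D(m,b,k)=\delta$, and then $\rho>0$ with $\nu(\rho)=m$. By (8), $q_1=-q_2=\rho e^{j\omega_ct}$ solves (1). ∎

These robots have all the standard properties, with arbitrarily small inertia variation and Coriolis constant. If $2km_0(1+\eta)\le b^2$, the linearisation at every synchronised posture passes the delay-independent test of [1]. The oscillation occurs nonetheless, at a radius determined by the virial matrix $N=\nu I$.

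## V. Discussion

The linear boundary of [1] remains valid for large nonlinear motions once the mass is interpreted correctly. In general the largest inertia is the wrong quantity, because a steep outward increase in inertia can sustain an oscillation. The virial mass accounts for this effect. For the arms of Theorem 4 it equals the inertia of the outstretched posture, so one eigenvalue determines the global margin.

The results have several limitations. Delays are constant, friction is viscous, and gains are common to all coordinates. Operators enter through bounded inertia, springs and the stated forces, so the classical condition remains the relevant one for arbitrary passive operators. Revolute arms without joint limits generally have infinite virial mass and are then not covered. Theorems 1 and 3 are exact over a class of Lagrangian systems, and their counterexamples are not claimed to be serial linkages. For an individual arm outside Theorem 4, the bounds of Theorem 2 may differ. The boundary case $\delta=\mathcal D$ in Theorem 4 is not decided, and no experiments are reported.

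## VI. Conclusion

For linear couplings with constant delays and coordinate-independent gains, one frequency inequality separates global stability of all robots with bounded virial mass from the existence of periodic motion, up to an arbitrarily small change in damping. For the delayed spring it reproduces the zero-crossing formula of the linear theory. This gives a delay-independent stiffness for joint-limited nonlinear manipulators and the exact global delay margin for the planar and spatial arms of Theorem 4.

## Appendix

### A. Proof of Necessity: Theorem 1(b)

We first find periodic motions and forces compatible with the identities (3). We then build robots that realise them.

**Step 1: separation.** Let $\mathbf B'=\operatorname{diag}(b_i')$. For rational $\omega>0$ and $v\in\mathbb C^r$ with no zero entry, put
$$\tau=-(K(j\omega)+j\omega\mathbf B')v,\qquad U_i=\operatorname{Re}(\overline{j\omega v_i}\,\tau_i),\qquad R_i=\operatorname{Re}(\bar v_i\tau_i)+m_i\omega^2|v_i|^2 .$$
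Let $\mathcal C\subseteq\mathbb R^{2r}$ be the convex cone generated by these vectors $(U,R)$ and by the vectors $(0,-e_i)$. We claim that $\mathcal C=\mathbb R^{2r}$.

Otherwise $\mathcal C$ lies in a closed half-space. There is then a nonzero pair $(\lambda,\alpha)$ with $\alpha\ge0$ and $\lambda\cdot U+\alpha\cdot R\le0$ on all generators. Put $A=\operatorname{diag}(\alpha_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$. By continuity and complex conjugation,
$$\operatorname{He}\big[(A-j\omega\Lambda)K(j\omega)\big]+\omega^2(\Lambda\mathbf B'-A\mathbf M)\succeq0\quad\text{for all }\omega\in\mathbb R.\tag{11}$$
At $\omega=0$ the quadratic form vanishes at $\mathbf 1$, so the matrix annihilates $\mathbf 1$. Hence $K_0\alpha=0$ and $A=\alpha_0I$. If $\alpha_0>0$, then $\Lambda/\alpha_0$ solves (4) for $\mathbf B'$, and thus for $\mathbf B$. This is a contradiction.

Suppose that $\alpha_0=0$. Divide (11) by $|\omega|$ and let $\omega\to0$ from each side. This gives $\Lambda K_0=K_0\Lambda$, so $K_0\lambda=0$ and $\Lambda$ is a nonzero multiple of $I$. Letting $\omega\to\infty$ shows that the multiple is positive. Therefore
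$$\operatorname{He}[-j\omega K(j\omega)]+\omega^2\mathbf B'\succeq0 .$$
The moment assumption gives $K(j\omega)=K_0+j\omega K_1+O(\omega^2)$ uniformly in $\omega$, with $K_1$ real. The quadratic form of $\operatorname{He}(jK_1)$ vanishes on $\mathbb C\mathbf 1$. If $v_\perp$ is the component of $v$ orthogonal to $\mathbf 1$, then
$$v^*\operatorname{He}K(j\omega)\,v\ge c|v_\perp|^2-C|\omega||v_\perp||v|-C\omega^2|v|^2\ge-C'\omega^2|v|^2 .$$
Taking $\Lambda=\ell I$ in (4) now gives
$$\Pi(\omega)\succeq\omega^2\big[\ell(\mathbf B-\mathbf B')-\mathbf M-C'I\big]\succeq0$$
for large $\ell$. This is again a contradiction, and the claim follows.

**Step 2: periodic signals.** Since $(0,\mathbf 1)\in\mathcal C$, Carathéodory's theorem gives $d\le2r$ pairs $(\omega_l,v^l)$ with $\sum_lU_i^l=0$ and $\sum_lR_i^l>0$ for every $i$. Positive weights have been absorbed into the $v^l$. In $\mathbb C^d=\mathbb R^{2d}$, define
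$$q_i(t)=\big(v_i^le^{j\omega_lt}\big)_{l\le d},\qquad\tau_i(t)=\big(\tau_i^le^{j\omega_lt}\big)_{l\le d}.$$
Then
$$\tau(t)+\mathbf B'\dot q(t)+\int_{[0,\infty)}\kappa(d\theta)\,q(t-\theta)=0 .$$
The quantities $|q_i|$, $|\dot q_i|$ and $q_i\cdot\tau_i$ are constant, and
$$\dot q_i\cdot\tau_i=0,\qquad-q_i\cdot\tau_i<m_i|\dot q_i|^2.\tag{12}$$
The frequencies are rational and no $v_i^l$ vanishes. Hence $q_i$ traces a smoothly embedded circle $\Gamma_i$ in a sphere about the origin, and $\tau_i$ is a smooth function of the point on $\Gamma_i$.

**Step 3: realisation.** Drop the index $i$ and let $\rho$ be the radius of the sphere. For $m_0\in(0,m)$, define along $\Gamma$
$$G=\frac{2(m_0\ddot q-\tau)}{|\dot q|^2},\qquad\gamma=q\cdot G=-2m_0-\frac{2\,q\cdot\tau}{|\dot q|^2}.$$
Choose $m_0$ so that the constant $\gamma$ is nonzero. By (12), $G\cdot\dot q=0$ and $m_0+\gamma/2<m$.

The field $G/\gamma-q/\rho^2$ is tangent to the sphere and normal to $\Gamma$. Using a tubular neighbourhood, choose a smooth function $h$ on the sphere that vanishes on $\Gamma$ and has this gradient there. If $d=1$, the field is zero and we take $h=0$. Extend $h$ to be homogeneous of degree zero, and put $u(q)=\log(|q|/\rho)+h(q)$. Then $q\cdot\nabla u=1$ for $q\ne0$, while $u=0$ and $\nabla u=G/\gamma$ on $\Gamma$.

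Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$. For small $\eta>0$, set
$$\psi(u)=\gamma\eta\tanh(u/\eta)\,\chi(u),\qquad\phi(q)=m_0+\psi(u(q)),\qquad M=\phi I .$$
The function $\phi$ equals $m_0$ near the origin and outside a ball. It is smooth and uniformly within $|\gamma|\eta$ of $m_0$, so it is positive. Moreover,
$$N=\big(m_0+\psi+\tfrac12\psi'\big)I\preceq\big(\max\{m_0,\,m_0+\gamma/2\}+O(\eta)\big)I,$$
so $\mu<m$ for small $\eta$. On $\Gamma$ we have $\phi=m_0$ and $\nabla\phi=G$. Therefore
$$\mathcal E(q)=m_0\ddot q+(G\cdot\dot q)\dot q-\tfrac12|\dot q|^2G=\tau .$$
The curves of Step 2 are thus an unforced periodic motion of these robots. ∎

### B. Multiplier for the Delayed Spring

We prove (10) for every finite $\delta\le\mathcal D=\mathcal D(m,b,k)$. It suffices to treat $\omega>0$. Put $\sigma(\omega)=\sqrt{1+\lambda^2\omega^2}$ and $\beta(\omega)=\arctan\lambda\omega$, so that
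$$\cos\omega\delta-\lambda\omega\sin\omega\delta=\sigma\cos(\omega\delta+\beta).$$

If $2km\le b^2$, take $\lambda=b/k$. Then $a\ge\lambda^2/2$, so $1+a\omega^2\ge\sigma$ and (10) holds for every delay.

Suppose that $2km>b^2$. On $(0,\pi)$ define $X(\theta)=\sin\theta/\theta$ and $Y(\theta)=(1+\cos\theta)/\theta^2$. Then $X'<0$ and
$$L(\theta):=\frac{Y'(\theta)}{X'(\theta)}=\frac{\theta\sin\theta+2+2\cos\theta}{\theta(\sin\theta-\theta\cos\theta)}.$$
The function $\sin\theta-\theta\cos\theta$ is positive and increasing. The numerator is positive, with derivative $\theta\cos\theta-\sin\theta<0$. Hence $L$ is positive and strictly decreasing. The function $H=Y-L(\vartheta)X$ has derivative $X'\,(L-L(\vartheta))$, so it attains its minimum at $\vartheta$.

Take $\lambda=\mathcal D\,L(\vartheta)$. By (8), $X(\vartheta)=b/(k\mathcal D)$ and $Y(\vartheta)=m/(k\mathcal D^2)$, so $a=-\mathcal D^2H(\vartheta)$. For $\theta=\omega\mathcal D\in(0,\pi)$ it follows that
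$$1+a\omega^2+\sigma\cos(\omega\mathcal D+\beta)=\theta^2\big[H(\theta)-H(\vartheta)\big]\ge0.\tag{13}$$

Let $\omega_1$ solve $\omega_1\mathcal D+\beta(\omega_1)=\pi$. For $\omega\le\omega_1$, we have $\beta\le\omega\delta+\beta\le\omega\mathcal D+\beta\le\pi$. Monotonicity of the cosine and (13) give
$$1=\sigma\cos\beta\ge\sigma\cos(\omega\delta+\beta)\ge-(1+a\omega^2).$$
At $\omega_1$, inequality (13) reads $a\ge(\sigma(\omega_1)-1)/\omega_1^2>0$. This proves (10) for $\omega\le\omega_1$. Finally, $(\sigma-1)/\omega^2=\lambda^2/(\sigma+1)$ is decreasing. Hence $1+a\omega^2\ge\sigma$ for $\omega\ge\omega_1$, which proves (10) there as well. ∎

### C. Proof of the Heterogeneous Threshold: Theorem 3

Define $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_i=\max_{\lambda_i\ge m_i/b_i}(2a_i-\lambda_i^2)=\begin{cases}b_i^2/k^2-2m_i/k,&k\le b_i^2/m_i,\\-m_i^2/b_i^2,&k\ge b_i^2/m_i.\end{cases}$$
The function $\Phi$ is continuous in all parameters. It decreases strictly in $k$ up to $b_2^2/m_2$ and is negative from there on. Solving $\Phi=0$ shows that its unique zero is $k_*$.

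If $k<k_*$, increase the $m_i$ slightly while keeping $\Phi>0$. The maximising multipliers satisfy $a_i\ge0$ and
$$a_1+a_2\ge\tfrac12(\lambda_1^2+\lambda_2^2).\tag{14}$$
The right side of (9) is at most $1+\frac12(\lambda_1^2+\lambda_2^2)\omega^2$. Thus (9) holds for every delay, and Theorem 1(a) applies.

If $k>k_*$, increase the $b_i$ slightly while keeping $\Phi<0$. By Theorem 1(b), it suffices to show that (4) has no solution for these dampings when $\delta$ is large. Suppose that it has solutions along a sequence $\delta\to\infty$.

The two terms on the right of (9) differ in phase by $2\omega\delta+\arctan\lambda_1\omega+\arctan\lambda_2\omega$. They are therefore aligned at some point of every frequency interval of length $\pi/\delta$. At such a point, (9) and the arithmetic–geometric mean inequality give
$$2+(a_1+a_2)\omega^2\ge\sqrt{1+\lambda_1^2\omega^2}+\sqrt{1+\lambda_2^2\omega^2}.\tag{15}$$
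Put $C=\max_ib_i/k$. Then (15) implies $(\lambda_1+\lambda_2)\,\omega(1-C\omega)\le2$. For large $\delta$ there is an aligned frequency in $[1/(4C),1/(2C)]$, so the multipliers are bounded.

Pass to a convergent subsequence. The aligned frequencies become dense, so the limit satisfies (15) for every $\omega>0$, with $a_i\ge0$. Expanding at $\omega=0$ gives (14), which contradicts $\Phi<0$. ∎

### D. Virial Mass of the Arms in Theorem 4

The kinetic energy of the planar chain is $\frac12\sum_{i,l}J_{il}\cos(\varphi_i-\varphi_l)\dot\varphi_i\dot\varphi_l$, with constants $J_{il}=J_{li}\ge0$. For $i<l$, the constant $J_{il}$ is the length of link $i$ times the first mass moment of link $l$ about its proximal joint, with later links lumped at its tip.

If $\xi$ is linear in $q$, the operator $1+\frac12q\cdot\nabla$ sends $\cos\xi$ to
$$c(\xi)=\cos\xi-\tfrac12\xi\sin\xi .$$
This even function satisfies the following bounds.

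- On $[0,\pi/2]$, $-\pi/4\le c\le1$.
- On $[0,\pi]$, $-\sqrt{1+\pi^2/4}\le c\le1$.
- On $[\pi,5\pi/4]$, $-1\le c\le(5\pi/8-1)/\sqrt2<1$.

Thus $|c|\le1$ for $|\xi|\le\pi/2$, and $-2\le c\le1$ for $|\xi|\le5\pi/4$.

For $x\in\mathbb R^n$, put $w_i=x_1+\dots+x_i$. Then
$$x^\top N(q)x=\sum_{i,l}J_{il}\,c(\varphi_i-\varphi_l)\,w_iw_l .$$
Let $\bar x$ list the numbers $|x_i|$ in decreasing order, and let $\bar w_i\ge|w_i|$ be its partial sums. We claim that
$$c(\varphi_i-\varphi_l)\,w_iw_l\le\bar w_i\bar w_l .$$
This is immediate if $w_iw_l\ge0$ or $|c|\le1$, which settles case 2.

In case 1, it remains to treat $i<l\le4$ with $w_iw_l<0$. Put $u=|w_i|$ and $z=|w_l|$. The sum $x_{i+1}+\dots+x_l$ has modulus $u+z$ and at most three terms. Hence
$$\bar w_l\ge2u+z,\qquad\bar w_i\ge\max\{u,\,(u+z)/3\}.$$
If $z\le2u$, then $u(2u+z)\ge2uz$. If $z\ge2u$, then
$$\tfrac13(u+z)(2u+z)-2uz=\tfrac13(z-u)(z-2u)\ge0 .$$
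In both cases $\bar w_i\bar w_l\ge2uz$, and the claim follows from $c\ge-2$. Summing gives
$$x^\top N(q)x\le\bar x^\top M(0)\bar x\le\|M(0)\|\,|x|^2 .$$

In case 3, the inertia matrix is block diagonal. One block is that of a planar chain covered by case 1. The other is the scalar
$$J_0+\sum_{i,l}J_{il}\cos\varphi_i\cos\varphi_l=J_0+\tfrac12\sum_{i,l}J_{il}\big[\cos(\varphi_i+\varphi_l)+\cos(\varphi_i-\varphi_l)\big],$$
where $J_0>0$ is the inertia of the base. All arguments have modulus at most $5\pi/4$. Replacing each cosine by $c\le1$ therefore gives at most the value of this block at $q=0$.

In every case $N(q)\preceq\|M(0)\|I$. Since $N(0)=M(0)$, we conclude that $\mu=\|M(0)\|$. ∎
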